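\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ed}{\mathsf{e}}

\begin{document}

\title{On high moments of the number of walks in large random graphs
and the range of the Bell polynomial approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the number of $q$-step walks from a given vertex of the
Erd\H os--R\'enyi graph with $n$ vertices and edge probability $\rho/n$.
Khorunzhiy described its high moments for $q=1$ by the Bell polynomials
$\CB_k(\rho)$ and asked what happens for $q\ge2$. Let $q\ge2$ and $\eta>0$ be
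fixed, and let $\rho\to\infty$, $\rho=o(n)$, $k\le n^{1-\eta}$. We find the
$k$-th moment, and for even $k$ the $k$-th centered moment, up to a factor
$(1+o(1))^k$. In this range and with this precision, the $k$-th moment equals
$\rho^{(q-1)k}\CB_k(\rho)$ if and only if $\ln k=o(\rho)$ when $q=2$, and if
and only if $k=o(\rho^2\ln\rho)$ when $q\ge3$. On the scale $\rho^2\ln\rho$
the moments have a first-order phase transition if and only if $q\ge13$.

For $\rho\to\infty$, $\rho\le n^{1/2-\eta}$, we also find the logarithmic
asymptotics of the probabilities of deviations of order $\rho^{q+1}$. If
$q\le12$, the Markov inequality with the best moment gives the true exponent
for all these deviations. If $q\ge13$, there is an interval of deviations for
which no moment does.
\end{abstract}

\section{Introduction}

This paper is concerned with how far the description of vertex degrees by Bell
polynomials extends to longer walks. Let $\Gamma$ be the Erd\H os--R\'enyi
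random graph on the vertex set $[n]=\{1,\dots,n\}$. Its adjacency matrix
$A=(a_{vw})$ is symmetric with zero diagonal, and the variables $a_{vw}$,
$v<w$, are independent with
\begin{equation}
\PP(a_{vw}=1)=1-\PP(a_{vw}=0)=p=\rho/n .
\end{equation}
The number of $q$-step walks that start from a vertex $v$ is
\begin{equation}
S_v(q)=\sum_{w=1}^n (A^q)_{vw}.
\end{equation}
In particular, $S_v(0)=1$, and $S_v(1)=d_v$ is the degree of $v$. We write
$S(q)=S_1(q)$ and $\tilde S(q)=S(q)-\E S(q)$, and consider the moments
\begin{equation}\label{moments}
L_k(q)=\E\,S(q)^k,\qquad \tilde L_k(q)=\E\,\tilde S(q)^k .
\end{equation}

Khorunzhiy \cite{K19} showed that for $k=o(\sqrt n)$ and $k\rho=o(n)$ the
moments $L_k(1)$ and $\tilde L_k(1)$ are equivalent to the Bell polynomial
$\CB_k(\rho)$ and the restricted Bell polynomial $\tilde\CB_k(\rho)$. He
combined the asymptotics of these polynomials with the Markov inequality to
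bound the deviations of the degrees. At the end of Section 3 of \cite{K19} he
posed the problem of finding the behavior of \eqref{moments} for $q\ge2$ when
$n$, $\rho$ and $k$ all tend to infinity.

Typically $S(q)$ is close to $\rho^{q-1}d_1$. The direct extension of the
results of \cite{K19} would therefore be
\begin{equation}\label{bell}
L_k(q)=\rho^{(q-1)k}\CB_k(\rho)(1+o(1))^k,\qquad
\tilde L_k(q)=\rho^{(q-1)k}\tilde\CB_k(\rho)(1+o(1))^k .
\end{equation}
We solve the problem with this precision for fixed $q$, $\rho\to\infty$,
$\rho=o(n)$ and $k\le n^{1-\eta}$, taking $k$ even in the centered case. The
answer is \eqref{bell} with two explicit correction factors, and it shows
exactly where \eqref{bell} fails. For $q\ge3$ this happens when $k$ reaches
the order $\rho^2\ln\rho$. If $\rho$ is of order $\ln n$, this is only
$\ln^2n\,\ln\ln n$.

The method of \cite{K19} also has a limit. For $\rho\to\infty$,
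$\rho\le n^{1/2-\eta}$, we compare the probability of a deviation of order
$\rho^{q+1}$ with the best bound given by the Markov inequality. The two
exponents agree for all such deviations if and only if $q\le12$. The reason is
that the polynomial $y+y^2+\dots+y^m$ is log-concave on $(0,\infty)$ if and
only if $m\le6$.

Let us describe the closest earlier results. Cumulants of fixed order of walk
counts are studied in \cite{K08,K24}. High moments of compound Poisson sums
with a fixed law of the summands are found in \cite{K20}. The variable $S(2)$
resembles such a sum, but the law of its summands changes with $\rho$.
Ara\'ujo, Griffiths, \v Sileikis and Warnke \cite{AGSW} studied the maximum
over $v$ of the number of copies of a tree rooted at $v$, which involves
probabilities of order $1/n$. They showed that the degree of the root governs
this count if $\ln n\ll\rho\ll n$. For two-edge paths and $\rho=O(\ln\ln n)$
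they found that it pays to increase the degrees of all neighbors of the root.
The same mechanism gives our factor $\Theta_q$.

Janson and Ruci\'nski \cite{JR} estimated the upper tails of rooted subgraph
counts up to a logarithmic factor in the exponent. Sharp results for unrooted
irregular subgraphs are given in \cite{BK,CHMS}. These papers, like
\cite{AGSW}, count injective copies, whereas our threshold $\rho^2\ln\rho$ is
caused by walks that return to the root. A vertex of degree of order $\rho^2$
and the scale $\rho^2\ln\rho$ appear in Basak's work \cite{B} on the upper
tail of the spectral radius. The separation of vertices by degree used below
goes back to Krivelevich and Sudakov \cite{KS}; see also \cite{B}. We know of
no earlier determination of the high moments \eqref{moments} for $q\ge2$.

Section 2 contains our statements on moments. In Section 3 we apply them to
deviation probabilities and prove a lower bound for the Markov inequality. The
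theorems of Section 2 are proved in Section 4. Two elementary lemmas and some
comments are left to Section 5.

\section{Moments of walk counts and Bell polynomials}

Let $\xi$ be a Poisson random variable with mean $\rho$. Then
\begin{equation}\label{partitions}
\CB_k(\rho)=\E\,\xi^k=\sum_\pi\rho^{|\pi|},\qquad
\tilde\CB_k(\rho)=\E(\xi-\rho)^k=\sum_{\pi\text{ without singletons}}\rho^{|\pi|},
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,k\}$ and $|\pi|$ is the
number of blocks.

Throughout the paper $q\ge2$ and $\eta\in(0,1)$ are fixed, and
$m=\lceil q/2\rceil$. We consider sequences $\rho=\rho_n$ and integers $k=k_n$
such that
\begin{equation}\label{limit}
n\to\infty,\qquad \rho\to\infty,\qquad \rho=o(n),\qquad 1\le k\le n^{1-\eta}.
\end{equation}
Inequalities are asserted for sufficiently large $n$. We write $a\sim b$ if
$a/b\to1$, and $\|R\|_k=(\E|R|^k)^{1/k}$. Our results depend on the parameters
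\begin{equation}
\Lambda=\ln\Big(e+\frac k\rho\Big),\qquad x=\frac k\Lambda,\qquad
\kappa=\frac x{\rho^2},\qquad \lambda=\frac\Lambda\rho .
\end{equation}

The first correction factor is
\begin{equation}\label{Phi}
\Phi_m(\kappa)=\max_{t>0}\ te^{1-t}\big(1+\kappa t+\dots+(\kappa t)^{m-1}\big).
\end{equation}
Differentiation shows that the maximum is attained in $[1,m]$.

The second factor is $\Theta_q(\lambda)=1$ if $q$ is odd. If $q=2m$, we let
$u>0$ be the unique solution of the Lambert-type equation
\begin{equation}\label{lambert}
(m-1)ue^u+e^u-1=\lambda
\end{equation}
and put
\begin{equation}\label{Theta}
\Theta_q(\lambda)=e^u\gamma^m,\qquad
\gamma=\frac{\lambda}{mue^u}=\frac1m\Big(m-1+\frac{1-e^{-u}}u\Big).
\end{equation}
Here $1-1/m<\gamma<1$, and $\gamma^m\ge(1-e^{-u})/u$ by the inequality of
arithmetic and geometric means. Hence, for even $q$,
\begin{equation}\label{Thetabounds}
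1\le\Theta_q(\lambda)\le e^u\le1+\lambda,\qquad
\Theta_q(\lambda)=\gamma^{m-1}\frac{\lambda}{mu}\ge\frac{\lambda}{emu}.
\end{equation}

\begin{theorem}\label{main}
In the limit \eqref{limit},
\begin{equation}\label{raw}
L_k(q)=\rho^{(q-1)k}\,\CB_k(\rho)\,
\Big(\Phi_m(\kappa)\,\Theta_q(\lambda)\,(1+o(1))\Big)^k .
\end{equation}
If $k$ is even, then also
\begin{equation}\label{centered}
\tilde L_k(q)=\rho^{(q-1)k}\,\tilde\CB_k(\rho)\,
\Big(\Phi_m(\kappa)\,\Theta_q(\lambda)\,(1+o(1))\Big)^k .
\end{equation}
\end{theorem}

To describe the critical regime, we introduce
\begin{equation}\label{psi}
Q_m(y)=y+y^2+\dots+y^m,\qquad
\psi_m(\chi)=\max_{y>0}\Big(\ln Q_m(y)-\frac y\chi\Big),\quad\chi>0 .
\end{equation}

\begin{theorem}\label{threshold}
In the limit \eqref{limit}, the following statements hold for $L_k(q)$ and,
when $k$ is even, for $\tilde L_k(q)$:

\smallskip\noindent
a) if $q=2$, then \eqref{bell} is true if and only if $\ln k=o(\rho)$;

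\smallskip\noindent
b) if $q\ge3$, then \eqref{bell} is true if and only if $k=o(\rho^2\ln\rho)$;

\smallskip\noindent
c) if $k/(\rho^2\ln\rho)\to\chi\in(0,\infty)$, then
\begin{equation}\label{free}
\frac1k\ln\frac{L_k(q)}{\rho^{(q+1)k}}\to\psi_m(\chi).
\end{equation}
For $q\le12$ the function $\psi_m$ is real-analytic on $(0,\infty)$. For
$q\ge13$ it is real-analytic except at one point $\chi_c$, where its first
derivative jumps.
\end{theorem}

The two factors have a simple meaning. Suppose that vertex $1$ has degree
$a\gg\rho$ and the rest of the graph is typical. A walk can make $i-1$
excursions $1\to v\to1$ and then leave vertex $1$ for good. The number of
$j$-step walks of this kind is close to
\begin{equation}\label{W}
W_j(a)=\sum_{i=1}^{\lceil j/2\rceil}a^i\rho^{\,j+1-2i}
=\rho^{j+1}Q_{\lceil j/2\rceil}(a/\rho^2),\qquad j\ge1 .
\end{equation}
Relation \eqref{bell} keeps only the term $i=1$, and $\Phi_m$ accounts for the
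others. If $q$ is even, the last term is $a^m\rho$, where $\rho$ stands for
the mean degree of the neighbors of vertex $1$. This mean degree can be raised
to $\rho e^u$, which gives $\Theta_q$. If $q$ is odd, the last term is $a^m$
and there is no such gain. The next lemma says that these constructions are
optimal.

\begin{lemma}\label{key}
Assume \eqref{limit} and $k/\rho\to\infty$, and write
$\Theta=\Theta_q(\lambda)$.

\smallskip\noindent
a) There are random variables $Y,R\ge0$ such that
\[
S(q)\le\Theta W_q(Y/\Lambda)+R,\qquad \E e^Y\le2,\qquad
\|R\|_k=o\big(\Theta W_q(x)\big).
\]
b) If $t=t_n$ stays in a compact subset of $(0,\infty)$, then for some
$\vep_n\to0$
\[
\PP\big(S(q)\ge(1-\vep_n)\,\Theta W_q(tx)\big)\ge e^{-tk-o(k)} .
\]
\end{lemma}

The number $13$ comes from the following statement, proved in Section 5.

\begin{lemma}\label{poly}
a) If $m\le6$, then $\psi_m$ is real-analytic, and every $y>0$ is a maximizer
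in \eqref{psi} for some $\chi$.

\smallskip\noindent
b) If $m\ge7$, there is $\chi_c>0$ for which \eqref{psi} has exactly two
maximizers $y_-<y_+$. Every positive $y\notin(y_-,y_+)$ is a maximizer for
some $\chi$. The function $\psi_m$ is real-analytic for $\chi\ne\chi_c$, and
$\psi_m'$ jumps by $(y_+-y_-)/\chi_c^2$ at $\chi_c$.
\end{lemma}

\section{Deviation probabilities and the Markov inequality}

We first find the true deviation probabilities.

\begin{theorem}\label{tail}
Assume \eqref{limit} and $k/\rho\to\infty$. If
$s\sim\Theta_q(\lambda)W_q(x)$, then
\begin{equation}
\ln\PP\big(S(q)\ge s\big)\sim\ln\PP\big(|\tilde S(q)|\ge s\big)\sim-k .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\vep\in(0,1/2)$. We have $W_q(tx)\le tW_q(x)$ for $t\le1$, and the
reverse inequality for $t\ge1$. By Lemma \ref{key}a,
\[
\PP(S(q)\ge s)\le\PP\big(Y\ge(1-2\vep)k\big)+\PP\big(R\ge\vep\Theta W_q(x)\big)
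\le2e^{-(1-2\vep)k}+(o(1))^k .
\]
Lemma \ref{key}b with $t=1+\vep$ gives the lower bound $e^{-(1+\vep)k-o(k)}$.
This proves the statement for $S(q)$. Theorem \ref{main} with $k=1$ gives
$\E S(q)\sim\rho^q$, and this is $o(s)$ because $x/\rho\to\infty$. Since
$S(q)\ge0$, the event $|\tilde S(q)|\ge s$ is the event
$S(q)\ge s+\E S(q)$, to which the first statement applies.
\end{proof}

The best bound on $\PP(|\tilde S(q)|\ge s)$ given by the Markov inequality is
\begin{equation}\label{markov}
\CM(s)=\inf_{\ell>0}\ s^{-\ell}\,\E|\tilde S(q)|^\ell .
\end{equation}
The order $\ell$ is any positive real number and is not restricted in terms
of $n$.

\begin{theorem}\label{method}
Let $\rho\to\infty$, $\rho\le n^{1/2-\eta}$ and $N=\rho^2\ln\rho$. Fix $y>0$
and put $s(y)=Q_m(y)\rho^{q+1}$. Then
\begin{equation}\label{rates}
\frac1N\ln\PP\big(|\tilde S(q)|\ge s(y)\big)\to-y,\qquad
\frac1N\ln\CM(s(y))\to-I_m(y),
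\end{equation}
where $I_m$ is as follows:

\smallskip\noindent
a) if $q\le12$, then $I_m(y)=y$ for all $y>0$;

\smallskip\noindent
b) if $q\ge13$, then $I_m(y)=y$ for $y\notin(y_-,y_+)$, while
\begin{equation}\label{gap}
I_m(y)=y_-+\chi_c\ln\frac{Q_m(y)}{Q_m(y_-)}<y,\qquad y_-<y<y_+ .
\end{equation}
Moreover, $I_m(1)\le(1+2e\ln m)/m$.
\end{theorem}

Thus, at the level $s=m\rho^{q+1}$, the best moment recovers only a fraction
$O(\ln q/q)$ of the true exponent.

\begin{proof}
If $k\sim\chi N$ with $\chi>0$, then \eqref{limit} holds, $\kappa\to\chi$ and
$\lambda\to0$. Theorem \ref{tail} with $\chi=y$ gives the first relation of
\eqref{rates}. Taking an even $\ell\sim\chi N$ in \eqref{markov}, we get from
Theorem \ref{threshold}c
\begin{equation}\label{Mupper}
\limsup\frac1N\ln\CM(s(y))\le\chi\big(\psi_m(\chi)-\ln Q_m(y)\big).
\end{equation}
If $y$ is a maximizer for $\chi$, the right-hand side is $-y$. Since $\CM(s)$
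is at least the probability that it bounds, Lemma \ref{poly} gives part a) and
the case $y\notin(y_-,y_+)$ of part b).

We now prove a lower bound valid for all $\ell$ at once. Let $y_1,y_2>0$ and
$\alpha\in[0,1]$ satisfy $Q_m(y_1)^{1-\alpha}Q_m(y_2)^\alpha\ge Q_m(y)$. Put
$P_i=\PP(|\tilde S(q)|\ge s(y_i))$. Then
$\E|\tilde S(q)|^\ell\ge s(y_i)^\ell P_i$ for $i=1,2$. The weighted geometric
mean of these inequalities gives
$\E|\tilde S(q)|^\ell\ge s(y)^\ell P_1^{1-\alpha}P_2^\alpha$. Therefore
\begin{equation}\label{Mlower}
\liminf\frac1N\ln\CM(s(y))\ge-(1-\alpha)y_1-\alpha y_2 .
\end{equation}

For $y\in(y_-,y_+)$ take $y_1=y_-$, $y_2=y_+$, and choose $\alpha$ so that the
condition on it holds with equality. Since
$y_+-y_-=\chi_c\ln(Q_m(y_+)/Q_m(y_-))$, the right-hand side of \eqref{Mlower}
is $-I_m(y)$ with $I_m(y)$ as in \eqref{gap}. So is the right-hand side of
\eqref{Mupper} at $\chi=\chi_c$. The inequality in \eqref{gap} expresses the
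fact that $y$ is not a maximizer for $\chi_c$.

Finally, $Q_m(1)=m$, $Q_m(1/m)\ge1/m$ and $Q_m(e)\ge e^m$. Hence
\eqref{Mlower} applies with $y=1$, $y_1=1/m$, $y_2=e$ and $\alpha=2(\ln m)/m$.
This gives the bound on $I_m(1)$.
\end{proof}

\noindent{\it Remark.} The argument for \eqref{Mlower} is an instance of the
known fact that exponential moments, here those of $\ln|\tilde S(q)|$, see
only the convex hull of a rate function (see \cite{DZ}). The first relation of
\eqref{rates} can be compared with the upper tail of the spectral radius.
There a clique replaces the vertex of large degree as the best construction
when $\rho$ passes $n^{1/3}$ \cite{B}. For $S(q)$ no such change occurs up to
$\rho=n^{1/2-\eta}$.

\section{Proof of Theorem \ref{main} and Theorem \ref{threshold}}

The main difficulty is the upper bound of Lemma \ref{key}. When $k$ is large,
events of probability $e^{-k}$ can create large cliques and complete bipartite
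subgraphs, so the neighborhood of vertex $1$ cannot be treated as a tree. We
bound $A^2$ entrywise by a constant matrix plus a matrix $K$ with row sums of
order $x$. The constant part turns out to be negligible. In the powers of $K$
only vertices of very large degree matter, and the sum of their degrees obeys
the same tail bound as a single degree.

We write $R=O_*(a)$ if $\|R\|_{jk}=O(a)$ for every fixed positive integer $j$,
and define $o_*(a)$ in the same way. By the Minkowski and H\"older
inequalities, these symbols can be added and multiplied like $O$ and $o$. We
call a random variable $Y\ge0$ \emph{standard} if $\E e^Y\le2$. Then
$\E Y^\ell\le\ell!$ for every positive integer $\ell$, so $Y=O_*(k)$. The
letter $Y$ denotes standard variables, which may differ from one argument to
another.

\subsection{Edge counts near the starting vertex}

Let $V$ and $V'$ be the sets of vertices at distance at most $q$ and at most
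$q+1$ from vertex $1$. Let $\mathcal N(v)$ be the set of neighbors of $v$. For
a set $F$ of pairs of vertices, let $\ed(F)$ be the number of edges of
$\Gamma$ in $F$, and put
\[
M_\theta(F)=\theta\,\ed(F)-p|F|(e^\theta-1),\qquad\theta\in\mathbb R .
\]
For $\theta>0$ we call a random variable $M$ \emph{$\theta$-admissible} if
$\E(e^M\mid T\subset\Gamma)\le e^{\theta|T|}$ for every set $T$ of pairs. For
non-random $F$ we have $\E e^{M_\theta(F)}\le1$. Conditioning on
$T\subset\Gamma$ amounts to replacing $\Gamma$ by $\Gamma\cup T$, which
changes $\ed(F)$ by at most $|T|$. Hence $M_\theta(F)$ is
$|\theta|$-admissible. We put $c=q+2$.

\begin{lemma}\label{union}
Let $\theta>0$. For each non-empty $U\subset[n]$, let $\CF(U)$ be a family of
at most $6^{|U|}$ $\theta$-admissible variables. Then there is a standard $Y$
such that
\[
M\le c|U|(\ln\rho+\theta)+Y
\quad\text{for all non-empty $U\subset V'$ and all $M\in\CF(U)$.}
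\]
\end{lemma}

\begin{proof}
Let $Y$ be the smallest non-negative number with this property. Then
\[
e^Y\le1+\sum_{U\ne\emptyset}\ \sum_{M\in\CF(U)}
\mathbf 1_{\{U\subset V'\}}\,e^M(\rho e^\theta)^{-c|U|}.
\]
If $U\subset V'$ and $|U|=s$, then $\Gamma$ contains a tree with
$t\le(q+1)s$ edges that covers $U\cup\{1\}$. In the complete graph, the number
of trees with $t$ edges that contain vertex $1$ is
$\binom{n-1}t(t+1)^{t-1}\le(en)^t$. Each of them lies in $\Gamma$ with
probability $p^t$ and has $2^{t+1}$ subsets of vertices. By admissibility, the
sets of size $s$ contribute to $\E e^Y$ at most
\[
6^s(\rho e^\theta)^{-cs}\sum_{t=0}^{(q+1)s}2\,(2e\rho e^\theta)^t
\le4\Big(\frac{6(2e)^{q+1}}\rho\Big)^s .
\]
The sum over $s\ge1$ is at most $1$ for large $\rho$.
\end{proof}

Put $\ed(U_1,U_2)=\sum_{v\in U_1}\sum_{w\in U_2}a_{vw}$, and let
$\nu(U_1,U_2)$ be the number of terms with $v\ne w$. Separating the terms with
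$v<w$ from those with $v>w$, we write this sum as $\ed(F_1)+\ed(F_2)$. For any
given $\theta\ne0$, Lemma \ref{union} yields
\begin{equation}\label{edges}
\theta\,\ed(U_1,U_2)\le p\,\nu(U_1,U_2)(e^\theta-1)
+2c|U|(\ln\rho+|\theta|)+2Y
\end{equation}
in each of two forms:
\begin{itemize}
\item[(i)] simultaneously for all $U=U_1\subset V'$, with $U_2=[n]$;
\item[(ii)] simultaneously for all $U_1,U_2\subset V'$, with $U=U_1\cup U_2$.
\end{itemize}
Indeed, the families involved have at most $2$ and at most $2\cdot3^{|U|}$
members, respectively.

\begin{lemma}\label{excess}
a) If $\theta>0$ and
$\sigma\ge\rho(e^\theta-1)/\theta+2c(1+\theta^{-1}\ln\rho)$, then
\[
X(\sigma):=\sum_{v\in V}(d_v-\sigma)_+=O_*(k/\theta).
\]
b) If $\rho^{-1/2}\ln\rho\le\vep\le1$, then
$\sum_{v\in V}(|d_v-\rho|-\vep\rho)_+=O_*(k/\vep)$.
\end{lemma}

\begin{proof}
Form (i) of \eqref{edges} with $U=\{v\in V:d_v>\sigma\}$ gives
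$X(\sigma)\le2Y/\theta$, which is part a).

For part b) take $\theta=\vep/2$. Then $(e^\theta-1)/\theta\le1+\vep/2$ and
$1+\theta^{-1}\ln\rho=o(\vep\rho)$, so part a) applies with
$\sigma=(1+\vep)\rho$. Next use form (i) with $-\theta$ and
$U=\{v\in V:d_v<(1-\vep)\rho\}$. Since $(1-e^{-\theta})/\theta\ge1-\vep/4$ and
$p(n-1)\ge\rho-1$, it gives $\sum_{v\in U}d_v\ge(1-\vep)\rho|U|-2Y/\theta$.
\end{proof}

\begin{lemma}\label{hubs}
Let $k/\rho\to\infty$, $\omega\to\infty$ and $\ln\omega=o(\Lambda)$. Put
\[
\tau=x/\omega,\qquad \CH=\{v\in V:d_v>\tau\},\qquad
H=\sum_{v\in\CH}d_v,\qquad \Delta=\max_{v\in V}d_v .
\]
a) There is a standard $Y$ such that $H\le Y/\Lambda+o_*(x)$. Moreover,
$H=O_*(x)$, $\Delta=O_*(x)$ and $|\CH|^2=o_*(x)$.

\smallskip\noindent
b) There is a random variable $\delta\ge1$ such that
$\delta=O_*(1+\rho n^{-\eta/2})$ and
\[
Z:=\max_{v\in V}\sum_{w\in V'}\big((A^2)_{vw}-\delta\big)_+=O_*(x).
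\]
\end{lemma}

\begin{proof}
a) We have $\theta:=\ln(\tau/\rho)\sim\Lambda$, and every fixed power of
$\omega$ is $o(x)$. Let $F(U)$ be the set of pairs that meet $U$, so
$|F(U)|\le n|U|$. Apply Lemma \ref{union} to the variables $M_\theta(F(U))$
and take $U=\CH$. This gives
\begin{equation}\label{hubedges}
\theta\,\ed(F(\CH))\le\tau|\CH|+c|\CH|\ln\tau+Y\le2H+Y .
\end{equation}
Since $H\le2\ed(F(\CH))$, we get $H\le2Y/(\theta-4)=O_*(x)$. Thus
$\Delta\le\tau+H=O_*(x)$ and $|\CH|^2\le(H/\tau)^2=o_*(x)$. Only the edges
inside $\CH$ are counted twice in $H$, so $H\le\ed(F(\CH))+|\CH|^2$. A second
use of \eqref{hubedges} gives $H\le Y/\Lambda+o_*(x)$.

b) Take $\theta=\frac\eta2\ln n$, $c_1=2c(1+2/\eta)$ and
$\delta=c_1+pn^{\eta/2}\Delta$. The estimate of $\delta$ follows from
$x\le n^{1-\eta}$. For $v\in V$, use form (ii) of \eqref{edges} with
$U_1=\mathcal N(v)$ and $U_2=\{w\in V':(A^2)_{vw}>\delta\}$. It gives
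\[
\sum_{w\in U_2}(A^2)_{vw}=\ed(U_1,U_2)\le\delta|U_2|+c_1\Delta+2Y/\theta .
\]
Hence $Z\le c_1\Delta+2Y/\theta$. This is $O_*(x)$ because $\Lambda\le\ln n$.
\end{proof}

\subsection{Moments of order $k=O(\rho)$}

\begin{lemma}\label{small}
If $k=O(\rho)$, then
$\|S(q)-\rho^{q-1}d_1\|_k=o\big(\rho^{q-1}\sqrt{k\rho}\,\big)$.
\end{lemma}

\begin{proof}
Put $\vep=\rho^{-1/2}\ln\rho$ and let $X_0=O_*(k/\vep)$ be the sum in Lemma
\ref{excess}b. We have $S(j+1)=\sum_v(A^j)_{1v}d_v$ and
$(A^j)_{1v}\le S(j-1)$. Therefore
\[
|S(j+1)-\rho S(j)|\le\vep\rho\,S(j)+X_0\,S(j-1),\qquad1\le j<q .
\]
Put $s_j=\rho^{1-j}S(j)$ and $\zeta=\vep+X_0/\rho^2=O_*(\vep)$. Then
$s_0=\rho$, $s_1=d_1$ and $|s_{j+1}-s_j|\le\zeta\max(s_j,s_{j-1})$. Also
$d_1=O_*(\rho)$, because $(d_1-2\rho)_+$ is standard. Hence
\[
|s_q-d_1|\le\big((1+\zeta)^{q-1}-1\big)(\rho+d_1)=O_*(\sqrt\rho\,\ln\rho).
\]
This proves the lemma for $k\ge\ln^3\rho$.

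Now let $k=O(\ln^3\rho)$. By monotonicity of norms we may assume $k\ge2$. We
have
\[
G:=\max_{v\in V}|d_v-\rho|\le\vep\rho+X_0=O_*(\sqrt\rho\,\ln^2\rho),
\qquad |S(j)-\rho^j|\le(\rho+G)^j-\rho^j
\]
for $j\le q$. Let $S'_v(j)$ be the walk counts in the graph $\Gamma'$ obtained
by deleting vertex $1$. This is an Erd\H os--R\'enyi graph with parameter
$\rho-p$, independent of the variables $a_{1v}$. The same estimate applied to
$\Gamma'$ gives
\begin{equation}\label{z}
z_v(j):=S'_v(j)-\rho^j=O_*(\rho^{j-1/2}\ln^2\rho),\qquad0\le j\le q .
\end{equation}
At most $q(\rho+G)^{q-1}$ of the walks counted by $S(q)$ return to vertex $1$.
Let $\bar z(j)$ be the average of $z_v(j)$ over $v\ne1$. Then
\begin{equation}\label{decomp}
S(q)-\rho^{q-1}d_1=\sum_{v\ne1}(a_{1v}-p)z_v(q-1)+p(n-1)\bar z(q-1)
+O_*(\rho^{q-1}).
\end{equation}

For independent $\xi_i$, symmetrization and the Khintchine inequality give
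\begin{equation}\label{khin}
\Big\|\sum_i(\xi_i-\E\xi_i)\Big\|_k
\le2\sqrt k\,\Big\|\sum_i\xi_i^2\Big\|_{k/2}^{1/2}.
\end{equation}
We apply this conditionally on $\Gamma'$, and then use the Minkowski
inequality conditionally on the $a_{1v}$. The $k$-th norm of the first sum in
\eqref{decomp} is thus at most
\[
2\sqrt k\,\|d_1\|_{k/2}^{1/2}\,\|z_2(q-1)\|_k=O(\rho^{q-1}\ln^4\rho).
\]
Applied to the number of edges of $\Gamma'$, inequality \eqref{khin} gives
$\|\bar z(1)\|_k=O(\sqrt k)$. The identity
$\sum_vS'_v(j)=\sum_vS'_v(1)S'_v(j-1)$ can be written as
\[
\bar z(j)=\rho\,\bar z(j-1)+\rho^{j-1}\bar z(1)
+\frac1{n-1}\sum_{v\ne1}z_v(1)z_v(j-1).
\]
By \eqref{z} and induction, $\|\bar z(j)\|_k=O(\rho^{j-1}\ln^4\rho)$. So the
$k$-th norm of \eqref{decomp} is $O(\rho^{q-1}\ln^4\rho)=o(\rho^{q-1/2})$.
\end{proof}

\subsection{Proof of the upper bound of Lemma \ref{key}}

We use the notation of Lemma \ref{hubs}. The parameters $\omega$ and $\sigma$
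will be chosen below. Put $K_{vw}=((A^2)_{vw}-\delta)_+$ for $v,w\in V$, and
$K_{vw}=0$ otherwise. The matrix $K$ is symmetric, and
\begin{equation}\label{K}
\sum_wK_{vw}\le Z,\qquad K_{vw}\le\min(d_v,d_w).
\end{equation}
Let $g\ge0$ be a vector supported on $V$, and let $|g|=\sum_vg_v$. Then
$(A^2g)_v\le\delta|g|+(Kg)_v$ for $v\in V$. The vector $Kg$ is again supported
on $V$, and $|Kg|\le Z|g|$. Walks of at most $q$ steps from vertex $1$ stay in
$V$. Thus, for $j\le q$ and $r=\lfloor j/2\rfloor$, iteration gives
\begin{equation}\label{iterate}
(A^jg)_1\le\delta|g|\sum_{i=1}^rZ^{i-1}S(j-2i)+(A^{j-2r}K^rg)_1 .
\end{equation}

We apply this to $f_v=(d_v-\sigma)_+\mathbf 1_{\{v\in V\}}$, for which
$|f|=X=X(\sigma)$. If $j$ is odd, the last term is at most $|K^rf|\le Z^rX$.
If $j$ is even, we bound $f$ by the vector $d$ of degrees. Treating
$w\notin\CH$ and $w\in\CH$ separately, we get from \eqref{K} that
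$(Kd)_v\le\tau Z+Hd_v$. By induction, and since $d_1\le H+\tau$,
\[
(K^rd)_1\le H^rd_1+\tau\sum_{i=1}^rZ^iH^{r-i}\le H^{r+1}+o_*(x^{r+1}).
\]
We conclude that for $0\le j<q$
\begin{equation}\label{rec1}
S(j+1)\le\sigma S(j)+(A^jf)_1,
\end{equation}
where
\begin{equation}\label{rec2}
(A^jf)_1\le\delta X\sum_{i=1}^rZ^{i-1}S(j-2i)+
\begin{cases}
H^{r+1}+o_*(x^{r+1}),&j=2r,\\
Z^rX,&j=2r+1.
\end{cases}
\end{equation}
It suffices to treat the following three cases.

\medskip\noindent
{\bf a) The case $\Lambda\le\rho^{2/3}$.}
Take $\omega=\Lambda$, $\vep=1/\ln\rho$ and $\sigma=(1+\vep)\rho$. By Lemmas
\ref{excess}b and \ref{hubs}b,
\[
X\le\delta X=O_*\big((1+\rho n^{-\eta/2})\,x\Lambda\ln\rho\big)=o_*(\rho x).
\]
Put $\mu_0=1$ and $\mu_j=W_j(x)$ for $j\ge1$. Since $x\ge\rho$, we have
$\rho\mu_j\le\mu_{j+1}$ and $x\mu_j\le\mu_{j+2}$ for all $j\ge0$. We claim that
\begin{equation}\label{claimA}
S(j)\le W_j(H)+o_*(\mu_j),\qquad1\le j\le q .
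\end{equation}
For $j=1$ this follows from $d_1\le H+\tau$. Suppose that it holds up to $j$.
Then $S(l)=O_*(\mu_l)$ for $0\le l\le j$. The $i$-th term of the sum in
\eqref{rec2}, with the factor $\delta X$, is
$o_*(\rho x^i\mu_{j-2i})=o_*(\mu_{j+1})$. If $j=2r$, then
$x^{r+1}\le\mu_{j+1}$. If $j=2r+1$, then
$Z^rX=o_*(\rho x^{r+1})=o_*(\mu_{j+1})$. The induction step now follows from
\eqref{rec1} and the identities
\[
W_{2r+1}(H)=\rho W_{2r}(H)+H^{r+1},\qquad W_{2r+2}(H)=\rho W_{2r+1}(H).
\]
By \eqref{claimA} and Lemma \ref{hubs}a,
$S(q)\le W_q(Y/\Lambda)+o_*(W_q(x))$. This is enough because $\Theta\ge1$.

\medskip\noindent
{\bf b) The case $\Lambda>\rho^{2/3}$, $q$ odd.}
Now $\rho\le\ln^{3/2}n$, so $\delta=O_*(1)$. Take
\[
\theta_0=\Lambda/\sqrt\rho\ge\rho^{1/6},\qquad\sigma=e^{2\theta_0},\qquad
\omega=\sigma^3 .
\]
Then $e^{\theta_0}\ge\rho$ and $\ln\omega=o(\Lambda)$. In particular, every
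fixed power of $\sigma$ is $o(x)$. Lemma \ref{excess}a with $\theta_0$ gives
$X=O_*(x\sqrt\rho)$. We claim that, for walks of length at most $q$,
\begin{equation}\label{claimB}
S(2r)=O_*(\sigma x^r),\qquad S(2r+1)\le H^{r+1}+o_*(x^{r+1}).
\end{equation}
We use induction, starting from $S(0)=1$. For $j=2r$, the term $\sigma S(j)$
in \eqref{rec1} and the first part of \eqref{rec2} are
$O_*(\sigma^2x^r)=o_*(x^{r+1})$. For $j=2r+1$, inequality \eqref{rec2} gives
\begin{equation}\label{oddf}
(A^{2r+1}f)_1=O_*(\sqrt\rho\,x^{r+1}),
\end{equation}
and then $S(2r+2)=O_*(\sigma x^{r+1})$. This proves \eqref{claimB} and
\eqref{oddf}, whatever the parity of $q$. If $q=2m-1$, we obtain
$S(q)\le(Y/\Lambda)^m+o_*(x^m)$. This is enough because $a^m\le W_q(a)$.

\medskip\noindent
{\bf c) The case $\Lambda>\rho^{2/3}$, $q=2m$.}
We keep the parameters of case b), and put $r=m-1$ and
\[
D=\max_{v\in\CH}\sum_{w\in\mathcal N(v)}d_w ,
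\]
with $D=0$ if $\CH$ is empty. We first show that
\begin{equation}\label{HD}
S(q)\le\big(H^{m-1}+o_*(x^{m-1})\big)D+o_*(\rho x^m).
\end{equation}
Let $h$ be the indicator vector of
$\CH_1=\{v\in V:d_v>x/\sigma^2\}\subset\CH$. Then
$|h|\le\sigma^2H/x=O_*(\sigma^2)$. We have
\[
S(q)=\sum_v(A^{2r})_{1v}\sum_{w\in\mathcal N(v)}\min(d_w,\sigma)+(A^{2r+1}f)_1 .
\]
The inner sum is at most $D$ for $v\in\CH_1$, and at most $x/\sigma$ for the
other $v\in V$. By \eqref{claimB} and \eqref{oddf},
$S(q)\le D\,(A^{2r}h)_1+O_*(\sqrt\rho\,x^m)$. This gives \eqref{HD} if $r=0$.

If $r\ge1$, then \eqref{iterate} gives
$(A^{2r}h)_1\le O_*(\sigma^3x^{r-1})+(K^rh)_1$. The last term is the sum of
the products $K_{1v_1}K_{v_1v_2}\cdots K_{v_{r-1}v_r}$ with $v_r\in\CH_1$. By
\eqref{K}, the products with all $v_i\in\CH$ contribute at most $H^r$. For the
others, let $i\le r-1$ be the last index with $v_i\notin\CH$. We bound
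$K_{v_lv_{l+1}}$ by $d_{v_l}$ for $l\ge i$, and use the row sums for the first
$i$ factors. These products contribute at most
\[
\sum_{i=1}^{r-1}Z^i\,\tau\,H^{r-1-i}\,|h|=O_*(x^r/\sigma).
\]
This proves \eqref{HD}.

Next we bound $H$ and $D$ jointly. Let $u$ solve \eqref{lambert}, so that
$u\le\ln(1+\lambda)=o(\Lambda)$, and let $\theta=\ln(\tau/\rho)\sim\Lambda$.
For $v\in U$, let $F'(U,v)$ be the set of pairs that meet $\mathcal N(v)$ but
not $U$. It has at most $nd_v$ elements, is disjoint from $F(U)$, and is
determined by the edges in $F(U)$. By conditioning on these edges we see that
$M_\theta(F(U))+M_u(F'(U,v))$ is $(\theta+u)$-admissible.

Apply Lemma \ref{union} to these variables. If $\CH$ is non-empty, take
$U=\CH$ and a vertex $v$ at which $D$ is attained. With $F=F(\CH)$ and
$F'=F'(\CH,v)$ we get, as in \eqref{hubedges},
\begin{equation}\label{joint0}
\theta\,\ed(F)+u\,\ed(F')\le2H+\rho(e^u-1)H+Y .
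\end{equation}
Here $H-|\CH|^2\le\ed(F)\le H$. The number of edges inside $\mathcal N(v)$ is
at most $\sum_{w\in\mathcal N(v)}(A^2)_{vw}\le\delta\Delta+Z$. Hence
\[
D\le\ed(F')+2H+\delta\Delta+Z=\ed(F')+O_*(x).
\]
We substitute these bounds into \eqref{joint0} and use
$\Lambda-\rho(e^u-1)=(m-1)\rho ue^u$, which is \eqref{lambert}. The result is
\begin{equation}\label{joint}
u\big((m-1)\rho e^uH+D\big)\le Y+o_*(k).
\end{equation}
This is also true when $\CH$ is empty.

By \eqref{joint} and \eqref{Thetabounds}, $D=O_*(k/u)=O_*(\rho x\Theta)$. The
inequality of arithmetic and geometric means applied to \eqref{joint} gives
\[
H^{m-1}D\le\rho e^u\Big(\frac{Y+o_*(k)}{m\rho ue^u}\Big)^m
=\rho\,\Theta\,\big(Y/\Lambda+o_*(x)\big)^m .
\]
Therefore \eqref{HD} implies
$S(q)\le\rho\Theta(Y/\Lambda)^m+o_*(\rho\Theta x^m)$. Since
$\rho a^m\le W_q(a)$, Lemma \ref{key}a is proved. \qed

\subsection{Proof of the lower bound of Lemma \ref{key}}

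For any integer $a$ with $1\le a\le tx+1$ we have $2a\le k$, and so
\begin{equation}\label{root}
\PP(d_1=a)=\binom{n-1}ap^a(1-p)^{n-1-a}
\ge\Big(\frac\rho{2a}\Big)^ae^{-2\rho}\ge e^{-a\Lambda-o(k)} .
\end{equation}

First suppose that $q$ is odd or $\Lambda\le\rho^{2/3}$. Then $\Theta\to1$.
Take $a=\lceil tx\rceil$ and condition on the set $\mathcal N(1)$, of size
$a$. Count the walks made of $i-1$ excursions $1\to v\to1$ followed by a walk
that never returns to vertex $1$. This gives
\[
S(q)\ge\sum_{i=1}^ma^{i-1}\sum_{v\in\mathcal N(1)}S'_v(q+1-2i).
\]
Estimate \eqref{z}, used with a fixed order of the moment, shows that
$\E|S'_v(j)-\rho^j|=o(\rho^j)$. Since $\Gamma'$ is independent of
$\mathcal N(1)$, the right-hand side above is $(1+o(1))W_q(a)$ with
conditional probability $1-o(1)$. Together with \eqref{root} and
$a\Lambda=tk+o(k)$, this is the required bound.

Now let $q=2m$ and $\Lambda>\rho^{2/3}$. With $u$ and $\gamma$ from
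\eqref{lambert} and \eqref{Theta}, put
\[
a=\lceil\gamma tx\rceil,\qquad b=\lceil a\rho e^u\rceil,\qquad\nu=a(n-1-a).
\]
Given $\mathcal N(1)$ of size $a$, the number of edges between $\mathcal N(1)$
and the other vertices of $\Gamma'$ is binomial with parameters $\nu$ and $p$.
It equals $b$ with probability at least
\begin{equation}\label{second}
\frac{((\nu-b)p)^b}{b!}(1-p)^\nu\ge\exp\big\{-a\rho(ue^u-e^u+1)-o(k)\big\}.
\end{equation}
To check this inequality, note that $\rho e^u\le\rho+\Lambda=O(\Lambda^{3/2})$
and $\Lambda\le\ln k$. Hence $b=O(k\ln k)$ and
$(\nu-b)p=a\rho(1-O(n^{-\eta}))$. It remains to use $b!\le eb(b/e)^b$ and
$(1-p)^\nu\ge e^{-a\rho(1+p)}$.

By \eqref{lambert}, the sum of the exponents in \eqref{root} and
\eqref{second} is
\[
-a\rho(\lambda+ue^u-e^u+1)-o(k)=-am\rho ue^u-o(k)=-tk-o(k).
\]
On the event just constructed,
\[
S(q)\ge a^{m-1}b\ge\rho e^u(\gamma tx)^m=\rho\,\Theta\,(tx)^m\sim\Theta W_q(tx),
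\]
because $x/\rho^2\to\infty$ in this case. Lemma \ref{key}b is proved. \qed

\subsection{End of the proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Passing to subsequences, we may assume that $k=O(\rho)$ or $k/\rho\to\infty$.

If $k=O(\rho)$, then $\kappa,\lambda\to0$ and both correction factors tend to
$1$. Lemma \ref{binomial} below gives
\[
\|d_1\|_k\sim\CB_k(\rho)^{1/k}\ge\rho,\qquad
\|d_1-\E d_1\|_k\sim\tilde\CB_k(\rho)^{1/k}\ge\sqrt{k\rho/(2e)},
\]
where $k$ is even in the second relation. The last inequality holds because
there are at least $(k/2)!$ partitions into pairs. Centering at most doubles a
norm, so \eqref{raw} and \eqref{centered} follow from Lemma \ref{small}. In
particular, $\E S(q)\sim\rho^q$.

Let $k/\rho\to\infty$, and put
\[
W^*=\max_{t>0}e^{-t}W_q(tx)=\rho^{q-1}\,\frac xe\,\Phi_m(\kappa)\ge W_q(x)/e .
\]
Taking $t=Y/k$, we see that $W_q(Y/\Lambda)^k\le e^Y(W^*)^k$. Hence Lemma
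\ref{key}a gives $\|S(q)\|_k\le(1+o(1))\Theta W^*$. Lemma \ref{key}b, used at
a maximizer $t\in[1,m]$, gives the matching lower bound. By
\cite[Theorem 2.1a]{K19}, if $\rho$ stays away from zero and $\rho=o(k)$, then
\[
\CB_k(\rho)^{1/k}\sim\frac k{e\ln(k/\rho)}\sim\frac xe .
\]
This proves \eqref{raw}. Since $x/\rho\to\infty$, we have
$\E S(q)=o(\|S(q)\|_k)$ and $\E\xi=o(\|\xi\|_k)$ for the Poisson variable
$\xi$. So centering changes both norms by a factor $1+o(1)$, and
\eqref{centered} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
By Theorem \ref{main}, relation \eqref{bell} is equivalent to
$\Phi_m(\kappa)\Theta_q(\lambda)\to1$.

If $q=2$, then $\Phi_1=1$ and $\Theta_2(\lambda)=\lambda/\ln(1+\lambda)$. The
condition is therefore $\lambda\to0$. As $\Lambda=\ln k+O(\ln\rho)$, this
proves a).

If $q\ge3$, then $1+\kappa\le\Phi_m(\kappa)\le\sum_{j=0}^{m-1}(m\kappa)^j$ and
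$1\le\Theta_q(\lambda)\le1+\lambda$. The parameter $\kappa$ increases with
$k$, and it tends to $\chi$ when $k\sim\chi\rho^2\ln\rho$. Thus $\kappa\to0$
if and only if $k=o(\rho^2\ln\rho)$. Also $\lambda\to0$ whenever
$k=O(\rho^2\ln\rho)$. This proves b).

In case c) we have $\Theta\to1$, $\kappa\to\chi$ and
$W^*=\rho^{q+1}e^{\psi_m(\kappa)}$, which gives \eqref{free}. The properties
of $\psi_m$ are those of Lemma \ref{poly}, since $m\le6$ means $q\le12$.
\end{proof}

\section{Auxiliary facts and discussion}

It remains to prove two elementary statements used above.

\subsection{Binomial moments and Bell polynomials}

The next lemma is a variant of the computation in \cite[Section 5.3]{K19}.
After $k$-th roots are taken, its two sides agree asymptotically as soon as
$k=o(n)$ and $\rho=o(n)$.

\begin{lemma}\label{binomial}
If $k<n$ and $p\le1/3$, then
\[
\Big(1-\frac kn\Big)^k\CB_k(\rho)\le L_k(1)\le\CB_k(\rho),\qquad
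\Big(1-\frac kn\Big)^k(1-2p)^k\,\tilde\CB_k(\rho)
\le\tilde L_k(1)\le\tilde\CB_k(\rho).
\]
\end{lemma}

\begin{proof}
Expand the $k$-th power and group equal indices. A partition with $r$ blocks
arises $(n-1)\cdots(n-r)$ times, and this number lies between $n^r(1-k/n)^k$
and $n^r$. In $L_k(1)$ each block gives a factor $p$. In $\tilde L_k(1)$ a
block of size $i$ gives
\[
\E(a_{12}-p)^i=p(1-p)\big((1-p)^{i-1}-(-p)^{i-1}\big).
\]
This vanishes for $i=1$ and lies between $p(1-2p)^i$ and $p$ for $i\ge2$. Now
compare with \eqref{partitions}.
\end{proof}

\subsection{Proof of Lemma \ref{poly}}

Put $g=\ln Q_m$. Then $g'>0$, $g'(0+)=\infty$ and $g'(\infty)=0$. Direct
computation gives
\[
\Pi_m(y):=-y^2Q_m(y)^2g''(y)
=\frac12\sum_{i,j=1}^m\big(i+j-(i-j)^2\big)y^{i+j}=\sum_{s=2}^{2m}b_sy^s .
\]
There are $n_s=\min(s-1,\,2m+1-s)$ pairs $(i,j)$ with $i+j=s$, and the sum of
$(i-j)^2$ over them is $n_s(n_s^2-1)/3$. Hence
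\[
b_s=\frac{n_s}6\,(3s+1-n_s^2).
\]
The last factor equals $s(5-s)$ for $s\le m+1$ and increases with $s$ for
$s\ge m+1$. So the coefficients change sign at most twice. The first and the
last of them, $b_2=1$ and $b_{2m}=m$, are positive.

\medskip\noindent
a) If $m\le4$, all the coefficients are non-negative. Next,
\begin{align*}
y^{-2}\Pi_5(y)&=1+2y+2y^2-5y^4+4y^5+8y^6+8y^7+5y^8,\\
y^{-2}\Pi_6(y)&=1+2y+2y^2-5y^4-14y^5+8y^7+11y^8+10y^9+6y^{10}.
\end{align*}
For $y>0$ the first expression is positive because $2y^2+8y^6\ge8y^4$. The
second is positive because
\[
1+\tfrac{25}4y^8\ge5y^4,\qquad2y+10y^9\ge8y^5,\qquad
2y^2+\tfrac{19}4y^8\ge6y^5 .
\]
Thus $g''<0$ on $(0,\infty)$ for $m\le6$. The unique maximizer in \eqref{psi}
is $(g')^{-1}(1/\chi)$. It is analytic in $\chi$ and takes all positive values.

\medskip\noindent
b) We have $\Pi_m(1)=m^2(m+1)(7-m)/12$, which is negative for $m\ge8$. For
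$m=7$ the coefficients $b_2,\dots,b_{14}$ are
\[
1,\ 2,\ 2,\ 0,\ -5,\ -14,\ -28,\ -8,\ 5,\ 12,\ 14,\ 12,\ 7 .
\]
Thus $\Pi_7(1)=0$ and $\Pi_7'(1)=196$, so $\Pi_7$ is negative just to the left
of $1$. By Descartes' rule of signs, for every $m\ge7$ the polynomial $\Pi_m$
has exactly two positive zeros $\alpha<\beta$. We have $g''>0$ on
$(\alpha,\beta)$ and $g''<0$ outside $[\alpha,\beta]$.

Write $z=1/\chi$. The equation $g'(y)=z$ has one solution
$y_1(z)\in(0,\alpha]$ if $z\ge g'(\alpha)$, and one solution
$y_2(z)\in[\beta,\infty)$ if $z\le g'(\beta)$. Only these points can maximize
$g(y)-zy$. For $g'(\alpha)\le z\le g'(\beta)$, consider the difference
\[
\big(g(y_2)-zy_2\big)-\big(g(y_1)-zy_1\big)=\int_{y_1}^{y_2}(g'(y)-z)\,dy .
\]
It is positive at $z=g'(\alpha)$ and negative at $z=g'(\beta)$, and its
derivative is $y_1-y_2<0$. So it has a single zero $z_c$, which lies strictly
between these values. Put $\chi_c=1/z_c$, $y_-=y_1(z_c)$ and $y_+=y_2(z_c)$.

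For $\chi<\chi_c$ the unique maximizer is $y_1$, and it runs over $(0,y_-)$.
For $\chi>\chi_c$ it is $y_2$, and it runs over $(y_+,\infty)$. On both
intervals the maximizer $y(\chi)$ is analytic and
$\psi_m'(\chi)=y(\chi)/\chi^2$. Lemma \ref{poly} is proved. \qed

\subsection{On the precision and the range of the results}

Our estimates have the precision $(1+o(1))^k$, which is what the exponent in
the Markov inequality depends on. With the finer precision $1+o(1)$, the
reduction of $S(q)$ to the degree fails no later than at $k$ of order $\rho$.
To see this, count the self-avoiding walks of $q$ steps, and those of $q-1$
steps followed by one step back. This gives
\[
\E\big(S(q)\mid d_1\big)\ge d_1\big(\rho^{q-1}+\rho^{q-2}\big)\big(1-O(1/n)\big).
\]
By the Jensen inequality, in the limit \eqref{limit},
\[
L_k(q)\ge\rho^{(q-1)k}L_k(1)\,\exp\big\{(1-o(1))\,k/\rho\big\}.
\]

We have not treated centered moments of odd order, walks whose length grows
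with $n$, or orders $k\ge n^{1-o(1)}$. Some upper restriction on $k$ is needed
in Theorem \ref{main}, because $S(q)\le n^q$ while $\CB_k(\rho)^{1/k}$ is
unbounded in $k$.

\begin{thebibliography}{99}

\bibitem{AGSW} P. Ara\'ujo, S. Griffiths, M. \v Sileikis and L. Warnke,
Extreme local statistics in random graphs: maximum tree extension counts,
arXiv:2310.11661.

\bibitem{B} A. Basak, Upper tail of the spectral radius of sparse
Erd\H os--R\'enyi graphs, arXiv:2109.06242.

\bibitem{BK} A. Basak and S. Karmakar, Upper tail bounds for irregular graphs,
arXiv:2503.05311.

\bibitem{CHMS} A. Cohen Antonir, M. Harel, F. Mousset and W. Samotij, Upper
tails for irregular graphs beyond the mean-field regime, arXiv:2606.14564.

\bibitem{DZ} A. Dembo and O. Zeitouni, {\it Large Deviations Techniques and
Applications}, 2nd ed., Springer, 1998.

\bibitem{JR} S. Janson and A. Ruci\'nski, Upper tails for counting objects in
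randomly induced subhypergraphs and rooted random graphs, arXiv:0905.0972.

\bibitem{K08} O. Khorunzhiy, On connected diagrams and cumulants of
Erd\H os--R\'enyi matrix models, {\it Comm. Math. Phys.} {\bf 282} (2008).

\bibitem{K19} O. Khorunzhiy, On asymptotic properties of Bell polynomials and
concentration of vertex degree of large random graphs, arXiv:1904.01339.

\bibitem{K20} O. Khorunzhiy, On asymptotic properties of high moments of
compound Poisson distribution, arXiv:2007.00379.

\bibitem{K24} O. Khorunzhiy, Limit theorems for walks and triangles on
Erd\H os--R\'enyi random graphs with large interaction radius,
arXiv:2407.11667.

\bibitem{KS} M. Krivelevich and B. Sudakov, The largest eigenvalue of sparse
random graphs, {\it Combin. Probab. Comput.} {\bf 12} (2003), 61--72.

\end{thebibliography}

\end{document}
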